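# Exponentially Small Variance Misalignment Makes Module-wise Langevin Training Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-batch training can degrade when the modules of a network receive gradient noise of different variances, and methods such as AGVM rescale learning rates to compensate. We ask how accurate this compensation must be, and what the remaining misalignment can do. We use the diffusion model of training, with constant Gaussian noise in each module, weight decay $\lambda$, matching Gaussian initialization, and worst-case smooth $G$-Lipschitz losses in $[0,1]$. Learning rates and noise temperatures differ between modules by bounded factors. Let $\beta$ be the inverse temperature, $\delta$ the relative temperature misalignment, and $\Gamma^2=\beta G^2/\lambda$.

Firstly, misaligned training is universal. A suitable loss makes it execute any counting-query algorithm with $M$ bits of memory, provided $\Gamma^2\gtrsim M+\beta$ and both $\beta$ and $\Gamma$ are at least logarithmic in the problem size and $1/\delta$. The training time is polynomial, and one hotter parameter suffices. Secondly, there is a threshold at exponentially small misalignment. For large $\beta$ and $\beta\le\Gamma\le e^{c\beta}$, training can store $\Theta(\Gamma^2)$ bits if $\delta\ge e^{-c\beta}$, but only $O(\beta)$ bits if $\delta\le e^{-\beta}$. Thirdly, in this range, reaching the larger capacity requires time $\Omega(\delta^{-2}/\lambda)$.

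## 1 Introduction

Dense visual predictors combine a backbone, a feature pyramid and several heads. Xue et al. [1] observed that the gradient variances of these modules separate as the batch size grows, and that performance deteriorates when they do. Their algorithm, AGVM, gives each module a learning-rate multiplier to counteract this *variance misalignment*. Their analysis concerns convergence to stationary points. It does not identify what misalignment changes, or how much of it can be tolerated.

Exactly aligned noise has a strong guarantee. If all modules have the same temperature $1/\beta$ and the loss lies in $[0,1]$, the weights never contain more than $\beta$ nats of information about the data [2]. This holds for every dimension, Lipschitz constant and training time. However, learning rates computed from estimated variances cannot be expected to align the temperatures exactly.

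We determine what survives under approximate alignment. Two modules at different temperatures form a heat engine. We prove that a bounded loss can accumulate the output of this engine, even when it is exponentially weak, and use it to run a reliable computer inside the weights.

The paper has three **contributions**, all within the model of Section 2. **Firstly**, Theorem 1 simulates arbitrary counting-query algorithms, under explicit conditions on the temperature and the Lipschitz constant. The available memory does not shrink with the misalignment. **Secondly**, Theorem 2 and Corollary 1 show that this memory is optimal, and locate the threshold at $\log(1/\delta)=\Theta(\beta)$ when $\beta\le\Gamma\le e^{c\beta}$. **Thirdly**, they show what approximate alignment achieves above that threshold: it delays the worst case by a time polynomial in $1/\delta$.

## 2 Preliminary and Notation

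Let $S=(z_1,\dots,z_n)$ be a training set from a finite set $\mathcal Z$, and let $f_S(w)=\frac1n\sum_jL(w,z_j)$. A loss is *admissible* if it is smooth in $w$ with bounded derivatives, $0\le L\le1$, and $\|\nabla L\|\le G$. The letters $C,c$ denote positive absolute constants.

**Module-wise Langevin Training.** The parameters form modules $w^{(1)},\dots,w^{(h)}$. Suppose module $i$ has learning rate $\eta\mu_i$ and gradient noise of variance $\Phi_i$ per coordinate. Its *temperature* is $T_i=\eta\mu_i\Phi_i/2>0$. The diffusion model of SGD with weight decay $\lambda>0$ is

$$dw^{(i)}=-\mu_i\big(\nabla_if_S(w)+\lambda w^{(i)}\big)dt+\sqrt{2\mu_iT_i}\,dB^{(i)},\qquad w_0\sim\nu=\bigotimes_i\mathcal N\Big(0,\frac{T_i}{\lambda}I\Big).\tag{1}$$

As in [2, 3], the initialization is the stationary law in the absence of data. Throughout, we assume $\mu_i\in[0.1,10]$, the clipping range of [1], and $T_{\max}\le100T_{\min}$. We write

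$$\beta=\frac1{T_{\min}},\qquad\delta=1-\frac{T_{\min}}{T_{\max}},\qquad\Gamma=G\sqrt{\beta/\lambda}.$$

**Counting Programs.** A *counting program* $\Pi$ is a rooted directed acyclic graph. Each internal node asks whether at least $j$ training examples lie in $E$, for some $E\subseteq\mathcal Z$ and $1\le j\le n$. It has one outgoing edge for each answer. The leaf reached on $S$ is denoted $\Pi(S)$. Each leaf $v$ carries a function $e_v:\mathcal Z\to[0,1]$, the loss of the predictor that it outputs. The program has *memory* $M$ if it has at most $2^M$ nodes. Its *depth* $D\ge1$ is the length of its longest path.

## 3 Our Approach

**Universality.** Our main result compiles a counting program into a loss.

**Theorem 1.** *Let $\delta>0$, let $\Pi$ have memory $M$ and depth $D$, and put $J=n+M+D+\beta$. Suppose that*

$$\min\{\beta,\Gamma\}\ge C\log(J/\delta),\qquad\Gamma^2\ge C(M+\beta),\tag{2}$$

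*and that a coldest module has at least $C(M+\log(J/\delta))$ parameters. Then there are an admissible loss, a decoder $\mathrm{Dec}$, and a time $t\le(J/\delta)^C/\lambda$ with the following property. For every $S\in\mathcal Z^n$, with probability at least $1-J^{-2}$,*

$$\mathrm{Dec}(w_t)=\Pi(S),\qquad\text{and}\qquad L(w_t,z)-\tfrac12e_{\Pi(S)}(z)\ \text{ does not depend on }z.$$

*The loss involves only one parameter outside that coldest module.*

The loss is fixed before the data are seen. There is no learning-rate schedule, and every parameter is randomly initialized, noisy and subject to weight decay.

**Information Bound.** The next theorem limits what any loss can achieve.

**Theorem 2.** *For every admissible loss, every $S$ and every $t\ge0$, the law $p_t$ of $w_t$ satisfies*

$$\mathrm{KL}(p_t\|\nu)\le\mathcal K_t:=\min\Big\{50\Gamma^2,\ \beta+5\delta^2\Gamma^2\min\{\lambda t,10e^\beta\}\Big\}.$$

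*In particular, $I(S;w_t)\le\mathcal K_t$ for every distribution of $S$.*

**Discussion on the Construction.** The loss in Theorem 1 has four parts.

1. A *hoist* is a long staircase folded into logarithmically many dimensions. Upward steps use the hot parameter and downward steps use cold ones. Each pair of steps gains height $2\delta$, although the dynamics experiences no net slope.
2. A *clock* spends the accumulated height to advance a wheel by one tooth.
3. Two *registers*, moved by the wheel, alternately hold the program state against noise and weight decay.
4. A *coin* reads the data. Its bias has the sign of an empirical average, however small that average is.

**Discussion on AGVM.** With exact, frozen variance estimates and no clipping, the rule $\mu_i=\sqrt{\Phi_1/\Phi_i}$ of [1] gives $T_i/T_1=\sqrt{\Phi_i/\Phi_1}$ in our model. It therefore halves the logarithm of the temperature ratio. Exact alignment requires $\mu_i\propto1/\Phi_i$. Partial alignment still helps, since Theorem 2 keeps the information at most $2\beta$ until $\lambda t=\beta/(5\delta^2\Gamma^2)$.

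**Comparisons with Existing Works.** The closest results are summarized below.

| Work | Setting | Conclusion |
|---|---|---|
| Harel et al. [2] | One temperature, bounded loss | Information at most $\beta$ |
| Mou et al. [3] | One temperature, Lipschitz loss | Information $O(\Gamma^2)$ |
| Abbe et al. [6] | Discrete updates, designed initialization, precise gradients | Simulation of sample-based learning |
| Fogedby and Imparato [9] | Two temperatures, periodic potential | Directed motion |
| Theorem 1 | Two temperatures, bounded loss, condition (2) | Universality with $\Theta(\Gamma^2)$ bits |

Theorem 2 combines known entropy arguments [2–4]. The main new result is the construction that attains its bound of order $\Gamma^2$.

## 4 Applications

In this section, the modules may be as large as needed.

**Storage Capacity.** The *capacity* is the largest $p$ for which some admissible loss, time and decoder recover a uniformly random $z\in\{0,1\}^p$, with probability at least $1/2$, after training on $S=(z)$.

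**Corollary 1.** *Let $\beta\ge C$ and $\beta\le\Gamma\le e^{c\beta}$. The capacity is $O(\beta)$ if $\delta\le e^{-\beta}$, and $\Theta(\Gamma^2)$ if $\delta\ge e^{-c\beta}$. In the latter case, storing $\Omega(\Gamma^2)$ bits is possible with $\lambda t\le(\Gamma/\delta)^C$ and requires $\lambda t=\Omega(\delta^{-2})$.*

**Arbitrary Learning Rules.** With enough memory, counting queries recover the whole training set up to order.

**Corollary 2.** *On $\mathcal Z=\{0,1\}^p$, every deterministic learning rule that ignores the order of its $n$ examples is a counting program with $D=np$ and $M=np+1$. Under the hypotheses of Theorem 1, misaligned training executes it.*

For example, take $\delta=(np)^{-100}$ with $np$ large. Suitable $\beta=\Theta(\log np)$ and $\Gamma^2=\Theta(np)$ let the weights encode all the training examples in polynomial time. Cooling the one hot parameter to $T_{\min}$ limits the information to $O(\log np)$ forever.

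**Generalization.** The expected generalization gap is $\mathbb E[\mathbb E_zL(w_t,z)-f_S(w_t)]$, where $S$ is an i.i.d. sample and $z$ is a fresh example.

**Corollary 3.** *Suppose $\delta>0$, $\beta\le n$, $\Gamma^2\ge C\beta$ and $\min\{\beta,\Gamma\}\ge C\log(2n/\delta)$. The supremum of this gap over admissible losses, distributions and times is $\Theta(\min\{1,\Gamma/\sqrt n\})$, with constants independent of $\delta$.*

## 5 Related Work

**Noisy Gradient Methods.** Anisotropic noise has been studied as a means of escaping sharp minima [12], improving information-theoretic bounds [13], and producing circulating dynamics [14]. Abbe and Sandon [5] and Abbe et al. [6] introduced the simulation of general learning algorithms by gradient methods. The extraction of examples through queries, used in Corollary 2, also appears in [6]. Their constructions use discrete updates. Ours runs in continuous time and must generate its own clock and protect its own memory.

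**Thermal Motors and Computers.** Obtaining motion from unequal temperatures goes back to Feynman's ratchet [7] and the Büttiker–Landauer motor [8]. Our hoist uses their principle of climbing while hot and descending while cold. Fogedby and Imparato [9] study a motor with two coupled coordinates. Mechanical computation amid thermal noise is due to Bennett [10], and logic gates driven by quantum thermal machines appear in [11]. We realize the whole machine in one bounded potential, with explicit resource bounds.

## 6 Conclusion

In module-wise Langevin training, an exponentially small temperature difference can power general computation. In the range of Corollary 1, the worst-case capacity has the same order for all $\delta\ge e^{-c\beta}$. Improving the alignment within this range only postpones the time at which that capacity can be reached.

**Limitation and Potential Negative Societal Impact.** Our losses are engineered, and the noise is Gaussian with constant covariance. We do not claim that this mechanism causes the failures measured in [1]. The constant in the threshold exponent and the exact power of $1/\delta$ in the running time remain open. Corollary 2 shows that an adversarial loss can exploit slightly uneven noise to leak training data.

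## References

[1] Z. Xue, J. Liang, G. Song, Z. Zong, L. Chen, Y. Liu, P. Luo. Large-batch optimization for dense visual predictions. NeurIPS, 2022.

[2] I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro, D. Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. NeurIPS, 2025.

[3] W. Mou, L. Wang, X. Zhai, K. Zheng. Generalization bounds of SGLD for non-convex learning: two theoretical viewpoints. COLT, 2018.

[4] J. Li, X. Luo, M. Qiao. On generalization error bounds of noisy gradient methods for non-convex learning. ICLR, 2020.

[5] E. Abbe, C. Sandon. On the universality of deep learning. NeurIPS, 2020.

[6] E. Abbe, P. Kamath, E. Malach, C. Sandon, N. Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS, 2021.

[7] R. Feynman, R. Leighton, M. Sands. *The Feynman Lectures on Physics*, Vol. I, Ch. 46, 1963.

[8] M. Büttiker, Z. Phys. B 68, 161, 1987; R. Landauer, J. Stat. Phys. 53, 233, 1988.

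[9] H. Fogedby, A. Imparato. A minimal model of an autonomous thermal motor. arXiv:1707.01070.

[10] C. Bennett. The thermodynamics of computation: a review. Int. J. Theor. Phys. 21, 1982.

[11] P. Lipka-Bartosik, M. Perarnau-Llobet, N. Brunner. Thermodynamic computing via autonomous quantum thermal machines. arXiv:2308.15905.

[12] Z. Zhu, J. Wu, B. Yu, L. Wu, J. Ma. The anisotropic noise in stochastic gradient descent. ICML, 2019.

[13] B. Wang et al. Optimizing information-theoretical generalization bounds via anisotropic noise in SGLD. arXiv:2110.13750.

[14] P. Chaudhari, S. Soatto. Stochastic gradient descent performs variational inference, converges to limit cycles for deep networks. ICLR, 2018.

[15] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*, 2014.

[16] M. Fukushima, Y. Oshima, M. Takeda. *Dirichlet Forms and Symmetric Markov Processes*, 2nd ed., 2011.

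[17] A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.

[18] C. Dwork et al. Preserving statistical validity in adaptive data analysis. STOC, 2015.

## A Appendix

### A.1 Proof of Theorem 2

For $\theta\ge0$, let $\pi_\theta\propto e^{-\theta f_S}\nu$. Put $K(t)=\mathrm{KL}(p_t\|\pi_\theta)$ and $\mathcal I_i=\mathbb E_{p_t}\|\nabla_i\log(p_t/\pi_\theta)\|^2$. The Fokker–Planck equation is

$$\partial_tp=\sum_i\mu_i\nabla_i\cdot\Big(T_ip\,\nabla_i\log\frac p{\pi_\theta}+(1-\theta T_i)\,p\,\nabla_if_S\Big).$$

The Gaussian log-Sobolev inequality and the Holley–Stroock perturbation lemma [15, Ch. 5] give $K\le\frac{e^\theta}{2\lambda}\sum_iT_i\mathcal I_i$. Let $\Delta=\max_i|1-\theta T_i|$. Integration by parts and Young's inequality yield

$$K'\le-\frac12\sum_i\mu_iT_i\mathcal I_i+\sum_i\frac{\mu_i\Delta^2}{2T_i}\mathbb E\|\nabla_if_S\|^2\le-\frac{\lambda e^{-\theta}}{10}K+5\lambda\Delta^2\Gamma^2.$$

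Hence $K(t)\le K(0)+5\Delta^2\Gamma^2\min\{\lambda t,10e^\theta\}$. Moreover,

$$\mathrm{KL}(p_t\|\nu)=K(t)-K(0)+\theta(\mathbb E_\nu f_S-\mathbb E_{p_t}f_S)\le K(t)-K(0)+\theta.$$

Taking $\theta=0$ gives the first bound. Taking $\theta=1/T_{\max}\le\beta$, for which $\Delta=\delta$, gives the second. ∎

### A.2 Normal Form and Three Estimates

Sections A.2–A.7 prove Theorem 1. Number the modules so that module 1 is the chosen coldest module and module 2 is a hottest one. Set

$$X=\sqrt{\lambda\beta}\,w^{(1)},\qquad y=\sqrt{\lambda\mu_1/(\mu_2T_2)}\,w^{(2)}_1,\qquad U=\beta L+\text{const},$$

and measure time in units of $1/(\lambda\mu_1)$. Writing $U_S$ for the empirical average of $U$, equation (1) becomes

$$dX=-(X+\nabla_XU_S)dt+\sqrt2\,dB,\qquad dy=-(\kappa y+\gamma\,\partial_yU_S)dt+\sqrt2\,dB'.\tag{3}$$

Here $\gamma=1-\delta\ge0.01$ and $\kappa=\mu_2/\mu_1\in[0.01,100]$. Initially $X\sim\mathcal N(0,I)$ and $y\sim\mathcal N(0,1/\kappa)$. A smooth $U$ with bounded derivatives gives an admissible loss if its oscillation is at most $\beta$ and $\|\nabla U\|\le\Gamma/10$.

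We call coordinates *free* when $U$ exerts no force on them. They then follow an Ornstein–Uhlenbeck process. Fix a smooth nondecreasing $\sigma$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$.

**Lemma 1.** *Let $u$ be a real Itô process with quadratic variation rate at most $4$, and let $F,d>0$.*

*(a) Suppose $u_0\le u_*$ and the drift is at most $-F$ on $[u_*,u_*+d]$. Then $u$ reaches $u_*+d$ by time $t$ with probability at most $(2+tF^2)e^{-Fd/4}$.*

*(b) Suppose $u_0\ge d$ and the drift is at most $-u/2$ on $[d,\infty)$. Then $u$ stays above $d$ until time $t$ with probability at most $u_0e^{-t/2}/d$.*

*(c) Suppose the rate is at least $1$, $a\ge1$, $d\le9$, and the drift is at least $-Ca$ on $[u_0-0.1,u_0+d]$. Then $u$ reaches $u_0+d$ within time $1/a$ with probability at least $e^{-C'a}$, where $C'$ depends only on $C$.*

*Proof.* (a) Until the hitting time, $\cosh(F(u-u_*)_+/4)$ has drift at most $F^2/8$, since $\cosh v-2\sinh v\le1$ for $v\ge0$. Apply optional stopping.

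(b) The stopped process $e^{t/2}u_t$ is a supermartingale.

(c) Write the martingale part as $W(\langle u\rangle_t)$ for a Brownian motion $W$. By the Cameron–Martin formula, with probability at least $e^{-C'a}$ we have $W(s)>(C+10)as-0.1$ for all $s\le1/a$. On this event, $u_t-u_0>10a\langle u\rangle_t-0.1$ as long as $u$ is in the interval and $\langle u\rangle_t\le1/a$. So $u$ exits at the upper end in time. ∎

We also use these estimates between stopping times, by continuing the process afterwards so that the hypotheses hold.

### A.3 The Hoist

For a unit cube $Q$, let $Q^+$ be the concentric open cube of side $2$.

**Lemma 2.** *Let $a\ge1$, $H\ge4a$, $\Lambda=\lfloor(H-2a)/(2\delta)\rfloor$ and $k=\lceil\log_2(\Lambda+1)\rceil$. Suppose $a\ge C_0k$ for a sufficiently large absolute constant $C_0$. There are unit cubes $Q_0,Q_1\subset[-13,13]^{k+1}$ and a smooth $V:\mathbb R^k\times\mathbb R\to[-H-1,Ca]$, with bounded derivatives and $\|\nabla V\|\le CH$, such that:*

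1. *$V=-H+1$ on $Q_0^+$, and $V$ is a constant at least $-2a-3$ on $Q_1^+$.*
2. *Each partial derivative vanishes when its coordinate is outside $[-13,13]$.*
3. *The diffusion (3) with potential $V$, started uniformly on $Q_0$, hits $Q_1$ by time $e^{2a}$ with probability at least $1/2$.*

The process thus climbs almost $H$ in a time governed by the much smaller quantity $a$.

*Proof.* **The potential.** Take a self-avoiding path $v_0=0,v_1,\dots,v_\Lambda$ along edges of the cube $\{0,10\}^k$, such as an initial segment of a Gray code. Let $E_i^r$ be the open $\ell_\infty$-neighborhood of radius $r$ of the edge $[v_i,v_{i+1}]$, and let $\mathcal T_r=\bigcup_iE_i^r$. Nonconsecutive boxes $E_i^3$ are disjoint. Consecutive ones meet in the cube of radius $3$ about their common vertex.

On $E_i^3$, let $\xi$ be the coordinate along the edge, equal to $0$ at $v_i$ and $10$ at $v_{i+1}$. Define

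$$l(x)=i+\sigma(\xi-4.5),\qquad p(y)=\sigma(y)-\sigma(-y),\qquad b_0(y)=\sigma(y+1.5)-\sigma(y-0.5),$$

$$b_1(x,y)=\sigma(\xi-3)-\sigma(\xi-6)+\big[\sigma(\xi-3.5)-\sigma(\xi-5.5)\big]\frac{1-(-1)^ip(y)}2.$$

These definitions agree on overlaps. The last term obstructs edge $i$ unless $y$ has sign $(-1)^i$.

Choose smooth cutoffs $g_1,g_2$ with values in $[0,1]$ and gradients at most $C$. Let $g_1=1$ on $\mathcal T_1$ and $g_1=0$ off $\mathcal T_{1.5}$. Let $g_2=1$ on $\mathcal T_2$ and $g_2=0$ off $\mathcal T_{2.5}$. Set

$$V=g_1(x)(2\delta l-H)+g_2(x)\big(ab_1+p(y)\cos\pi l\big)+\frac a\gamma b_0(y).$$

Let $Q_0$ and $Q_1$ be $(v+[-\frac12,\frac12]^k)\times[2,3]$ for $v=v_0$ and $v=v_\Lambda$, respectively. The bounds on $V$ and properties 1 and 2 follow directly.

**A reversible region.** Let $\mathcal O$ be $\mathcal T_2\times\mathbb R$ with the following sets removed over each edge $i$:

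$$\{3.8\le\xi\le6.2,\ |y|\le0.7\},\qquad\{4.5\le\xi\le5.5,\ (-1)^iy\le0\}.$$

On $\mathcal O$ we have $\partial_yb_1=0$. In the remaining passage over $4.5\le\xi\le5.5$, we have $p=(-1)^i$. Outside the passages, $l$ is locally a constant integer. Define

$$e=\begin{cases}(-1)^i\cos\pi l+2\delta(l-i)-\delta&\text{in passage }i,\\ \gamma\,p(y)\cos\pi l&\text{elsewhere in }\mathcal O.\end{cases}$$

Both formulas equal $\gamma$ near the entrance of a passage and $-\gamma$ near its exit. So $e$ is smooth, and $|e|\le2$. Put

$$\tilde V=(1-g_1)(H-2\delta l)+ab_1+ab_0+e.$$

Differentiation gives $\nabla_x\tilde V=\nabla_xV$ and $\partial_y\tilde V=\gamma\,\partial_yV$ on $\mathcal O$. The process killed on leaving $\mathcal O$ is therefore reversible with respect to

$$d\omega=\exp\big(-\tilde V-\|x\|^2/2-\kappa y^2/2\big)\,dx\,dy.$$

We have $\tilde V\ge-2$ on $\mathcal O$. Within distance $0.1$ of $\mathcal O^c$, either $g_1=0$ or $b_0+b_1\ge2$. Since $H-2\delta l\ge2a$, it follows that $\tilde V\ge2a-2$ there.

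**The hitting probability.** Let $\tau$ be the hitting time of $Q_1$ for the killed process. Put $t_0=e^{2a}$ and $f=\mathbb E_{(x,y)}e^{-\tau/t_0}$. By Dirichlet's principle [16, §§2.1, 4.2], $f$ minimizes

$$\int_{\mathcal O}\big(\|\nabla f\|^2+f^2/t_0\big)\,d\omega$$

among functions in $H_0^1(\mathcal O,\omega)$ that equal $1$ on $Q_1$. The test function $\min\{1,10\operatorname{dist}(\cdot,\mathcal O^c)\}$ gives

$$\int_{\mathcal O}\|\nabla f\|^2d\omega\le e^{Ck-2a}.$$

Consider the alternating chain of boxes

$$\big(v_i+(-1,1)^k\big)\times(-3,3),\qquad E_i^1\times\{2<(-1)^iy<3\}.$$

There are at most $2^{k+1}$ of them. They lie in $\mathcal O$, have sides at most $12$, and consecutive boxes overlap in volume at least $1$. On each, $\tilde V\le a+2$, so $\omega$ has density at least $e^{-a-Ck}$.

By the Poincaré inequality for a box, $f$ is within Lebesgue $L^2$-distance $e^{Ck-a/2}$ of a constant on each box. Comparing these constants along the chain, and using $f=1$ on $Q_1$, gives

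$$\int_{Q_0}(1-f)\le e^{Ck-a/2}\le0.1$$

when $C_0$ is large. Finally, $\Pr(\tau\le t_0)\ge f-e^{-1}$, which proves property 3. ∎

### A.4 Construction of the Loss

**States.** Represent the query $(E,j)$ by $q(z)=\mathbf 1_E(z)-(j-\frac12)/n$. Then $|q|\le1$. Its empirical average $\bar q$ satisfies $|\bar q|\ge1/(2n)$, and the sign of $\bar q$ answers the query.

Each query will be read $n'$ times and decided by majority, where $n'$ is the least odd integer above $250n^2\log J$. A *state* $s$ records the node, the number of readings so far, the number of positive readings, and a parity bit. It has a query $q_s$ and two successors $s^\pm$ of opposite parity.

At internal nodes, put $e_s=0$. At a leaf $v$, two states alternate forever, with $q_s=0$ and $e_s=e_v$. The initial state $s_0$ is even and is not a successor of any state.

Set $c_{s_0}=0$. Give the other states unit vectors $c_s\in\mathbb R^m$ with pairwise inner products in $[-\frac12,\frac12]$. Hoeffding's inequality and a greedy choice of normalized sign vectors allow $m\le C(M+\log J)$.

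**Scales.** Put

$$a=K_3\log(J/\delta),\qquad H=K_1a,\qquad t_*=e^{K_0a},\qquad R=10^3\sqrt{m+\beta+H^2},$$

$$R'=K_2R,\qquad F=K_2R',\qquad N=\lceil R'F/H\rceil.$$

The absolute constants $K_0,K_1,K_2,K_3$ are chosen sufficiently large, in that order. The constants $C,c$ below do not depend on them. The last choice ensures that $a\ge C_0k$, that $He^{-a/100}\le1$, and that $F^2$, $N$ and $Jn'$ are at most $e^{a/2}$.

**Coordinates.** The cold coordinates are the hoist $x\in\mathbb R^k$, a wheel $\Theta\in\mathbb C$, registers $A^0,A^1\in\mathbb R^m$, and a coin $r\in\mathbb R$. Write $\Theta+R'=\rho e^{i\alpha}$, and set

$$u=\frac{5N\alpha}{2\pi},\qquad\vartheta=\frac{8\alpha}{\pi}.$$

Along trajectories we lift these angles continuously, starting from the principal value.

**Clock term.** Define $5$-periodic functions by $P_1=\sigma(u-1)-\sigma(u-4)$ and $P_2=\sigma(u-1)-\sigma(u-3)$ on $[0,5]$. Let

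$$U_{\rm clock}=H\cos(F\rho/H)+20a\cos2\pi u+HP_1(u)+P_2(u)V(x,y).$$

**Logic term.** For even $s$, let $(A_s,\vartheta_s)=(A^0,\vartheta)$. For odd $s$, let $(A_s,\vartheta_s)=(A^1,\vartheta-8)$. Define windows and gates by

$$I_{i,j}(\vartheta)=\sum_{l\in\mathbb Z}\big[\sigma(\vartheta-i-16l)-\sigma(\vartheta-j-16l)\big],\qquad\psi_s=1-\sigma\big(2\|A_s/R-c_s\|\big).$$

The gate $\psi_s$ equals $1$ within $R/6$ of $Rc_s$ and vanishes beyond $R/3$. Gates of the same parity have disjoint supports. We also use three smooth functions of one variable.

- The *well* $W_1$ is even and vanishes outside $[-3H/F,3H/F]$. On the positive axis, $0\le W_1'\le F$, with $W_1'=F$ on $[H/F,2H/F]$.
- The *latch* $W_2$ is even, zero on $[-2,2]$, and constant on $[5,\infty)$. On the positive axis, $-H\le W_2'\le0$, with $W_2'=-H$ on $[3,4]$.
- The *tilt* $\chi$ is odd, with $\chi'(r)=e^{r^2/2}\sigma(2-|r|)\le5$.

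Put $\mathcal W_{s_0}=0$, and otherwise $\mathcal W_s=W_1\big(\langle c_s,A_s\rangle-RI_{-2,9}(\vartheta_s)\big)$. Define

$$\begin{aligned}U_{\rm logic}={}&\big[I_{2,8}(\vartheta)+I_{2,8}(\vartheta-8)\big]W_2(r)\\&+\sum_s\psi_s\Big\{I_{-1,8}(\vartheta_s)\mathcal W_s+I_{4,7}(\vartheta_s)\sum_\pm\sigma(\pm r)\mathcal W_{s^\pm}+I_{-1,7}(\vartheta_s)\Big[\frac\beta2e_s(z)-q_s(z)\chi(r)\Big]\Big\}.\end{aligned}$$

We call the terms in braces *hold*, *write* and *control*. Finally, let

$$U=\zeta(\rho/R')\,(U_{\rm clock}+U_{\rm logic}),$$

where $\zeta$ is a smooth cutoff equal to $1$ on $[0.9,1.1]$ and supported in $[0.8,1.2]$.

This function is smooth with bounded derivatives. The control weights $\psi_sI_{-1,7}(\vartheta_s)$ sum to at most $1$, so its oscillation is at most $\beta/2+CH$. Since $H\le R$ and $\beta\le R^2$, we have $\|\nabla U\|\le CF$. Condition (2) therefore makes the loss admissible. On the annulus $|\rho/R'-1|\le0.1$, we also have

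$$|\Theta|+\|\nabla_\Theta U_{\rm logic}\|\le3R'+C(H+\beta+FR)/R'\le CF/K_2.\tag{4}$$

**Failures.** Sections A.5 and A.6 make at most $t_*^2$ high-probability assertions about the interval $[0,t_*]$. A *failure* is a violation of one of them, and each is proved up to the first failure. Each has error probability at most $t_*^2e^{-cH}$. By the choice of $K_1$,

$$\Pr(\text{some failure})\le e^{-a}.\tag{5}$$

The first assertions are the Gaussian tail bounds at time zero: $|\Theta|$, $\|A^0\|$, $\|A^1\|$ and $|r|$ are at most $R/200$, and each coordinate of $(x,y)$ is at most $H/2$ in absolute value.

### A.5 Analysis of the Clock

A *stage* is the time between the first passages of $\vartheta$ at consecutive positive integers. The first stage runs from time $0$ to the first passage at $1$.

**Lemma 3.** *Barring failure, up to time $t_*$ we have $|\rho/R'-1|<0.1$, and $\vartheta$ stays within $0.05$ of its running maximum. Also $|\vartheta(0)|<0.05$, every completed stage lasts at least $H$, and at least $e^a$ stages are completed.*

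*Proof.* **Confinement.** The bound on $\vartheta(0)$ follows from that on $\Theta$. By (4), the drift of $\rho$ is $F\sin(F\rho/H)+O(F/K_2)$. Lemma 1(a), applied on both sides, keeps $\rho$ within $4\pi H/F\le1$ of its initial value. By Lemma 2(2), it also keeps every coordinate of $(x,y)$ in $[-H,H]$.

**Local motion.** Let $\epsilon=2\pi R'/(5N)\in[H/(2F),2H/F]$. In the time unit $\epsilon^2$, the process $u$ has quadratic variation rate in $[1,4]$. Its drift is

$$-(R'/\rho)^2\big[HP_1'(u)+VP_2'(u)-40\pi a\sin2\pi u\big],\tag{6}$$

up to an error at most $C\epsilon F/K_2\le a$. The following statements are modulo $5$, and their durations are in the time of (3).

- *Waiting.* At distances from $0.1$ to $0.4$ of the points $1/2$ and $5/2$, the inward drift is at least $59a$. Started at either point, $u$ stays within $0.4$ for time $2e^{2a}$ with probability at least $1/2$. This follows from Lemma 1(a), since $2e^{2a}/\epsilon^2\le e^{3a}$.
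- *Resetting.* The drift is at least $-Ca$ on $[-1.1,0.5]$. It is at most $Ca$ on $[0.5,4.1]$, since $-H-1\le V\le Ca$. Thus $u$ can move to $1/2$ from anywhere in $(-1,4]$.
- *Entering.* While $(x,y)\in Q_0^+$, the drift is at least $-Ca$ on $[0,2.5]$. Thus $u$ can move from $(0.1,0.9)$ to $5/2$.
- *Leaving.* While $(x,y)\in Q_1^+$, the drift is at least $-Ca$ on $[2,5.5]$. Thus $u$ can move from $(2.1,2.9)$ to $11/2$.

By Lemma 1(c), each of the last three moves occurs within time $1$ with conditional probability at least $e^{-Ca}$.

**No reversal.** On a subinterval of $[5j-\frac23,5j-\frac13]$ of length $c$, the drift is at least $cH$. By Lemma 1(a), once $u\ge5j-\frac13$, it does not return to $5j-1$. Hence $\vartheta$ never retreats by more than $20/N<0.05$.

**Stage lengths.** By the waiting estimate, the time between first passages at $5j+\frac12$ and $5j+\frac{11}2$ exceeds $1$ with conditional probability at least $1/2$. Each stage contains at least $N/20$ such intervals. By Azuma's inequality, it lasts at least $N/80\ge H$, except with probability $e^{-N/160}$. In particular, only $Nt_*$ values of $j$ need be considered in these assertions.

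**Progress.** Split time into slots of length $e^{3a}$. Suppose a slot begins with $u\in(5j-1,5j+4]$. We claim that, with conditional probability at least $e^{-Ca}$, either a failure occurs or $u$ reaches $5j+\frac{11}2$ during the slot. Take $j=0$, reset $u$ to $1/2$, and measure time from that moment.

Drive an auxiliary process from the current $(x,y)$ with the same Brownian motion as $(x,y)$. Let it be free until time $a+1$. Then let it follow potential $V$ until it hits $Q_1$, at a time $\tau$, and let it be free afterwards. Consider the event that

- it lies in $Q_0^+$ during $[a,a+1]$;
- $\tau\le a+1+e^{2a}$;
- it lies in $Q_1^+$ during $[\tau,\tau+1]$.

At time $a$, its coordinates are independent Gaussians with bounded means and variances of order one. Its law at time $a+1$, restricted to the first requirement, therefore has density at least $e^{-Ck}$ on $Q_0$. Lemma 2(3) handles the second requirement, and the third costs another factor $e^{-Ck}$. So the event has probability at least $e^{-Ck}$.

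Condition on this entire driving Brownian motion, on that event. The wheel's Brownian motion is independent of it, so the local estimates still apply. With probability at least $e^{-Ca}$, the wheel waits until time $a$, enters by time $a+1$, waits until time $\tau$, and leaves by time $\tau+1$.

As long as this schedule is followed, $(x,y)$ equals the auxiliary process. Indeed, $P_2=0$ during the first wait, $P_2=1$ during the second, and $\nabla V=0$ on $Q_0^+\cup Q_1^+$. This proves the claim.

Since there is no reversal, each successful slot permanently advances $j$. For large $K_0$, a Chernoff bound gives at least $e^{2a}$ successes by time $t_*$, except with probability $e^{-H}$. As $N\le e^{a/2}$, this completes at least $e^a$ stages. ∎

### A.6 Analysis of the Registers

Group the stages into *ticks* of eight. A register *stores* $s\ne s_0$ if its component along $c_s$ is within $2H/F$ of $R$ and its orthogonal component has norm at most $R/10$. It stores $s_0$ if its norm is at most $R/10$. In both cases, $\psi_s$ is locally equal to $1$.

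We prove by induction that, during each tick, one register $A$ stores the current state $s$, while the other register $A'$ comes to store a successor. In the first tick, $A$ is free and stores $s_0$. By Lemma 3, the windows change only as follows.

| Stage | Change |
|---|---|
| 1 | The hold on $A'$ and the latch switch off. |
| 2 | The center of the inactive well for $A'$ returns to $0$. |
| 3 | The latch switches on. |
| 4 | Nothing changes. |
| 5 | The write term of $s$ switches on. |
| 6 | Nothing changes. |
| 7 | The center of the well for $A'$ moves from $0$ to $R$. |
| 8 | The write term gives way to the hold on $A'$, and control passes to $A'$. In each exchange, the two weights sum to $1$. |

The norm $\varrho$ of a free vector of dimension at most $m$ has drift at most $-\varrho+m/\varrho$. This is at most $-\varrho/2$ when $\varrho\ge R/200$. Lemma 1(a) and (b) therefore apply to free registers and to their free orthogonal components.

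**Erasing.** In stage 1, the old well acts on $A'$ only where its gate equals $1$, so its force is parallel to the old codeword. The orthogonal component is free and remains below $R/10$. Thus $A'$ meets the gate of no other unit codeword. Lemma 1(a) keeps the parallel component below $2R$ in absolute value. In the first two ticks there is no old well, and $A'$ is simply free.

In stages 2–4, $A'$ is free. By Lemma 1(b), its norm reaches $R/200$ during stage 2. It then remains below $R/100$ until stage 5.

**Tossing the coin.** For $|r|\ge5$, the drift of $r$ is $-r$, so $|r|\le R$ throughout. In stage 2, the drift of $|r|$ is at most $5-|r|$ until $r$ hits zero. For $v\ge0$, let $g(v)=1+v+e^{36}(1-e^{-6v})$. Then

$$g''+(5-v)g'=5-v-6(1+v)e^{36-6v}\le-(1+v)/7\le-cg.$$

The stopped process $e^{ct}g(|r|)$ is a supermartingale. Hence $r$ hits zero during stage 2, except with probability $CRe^{-cH}$.

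In stage 4, the outward drift is at least $-9$ while $|r|\le4$. By Tanaka's formula, each unit of time gives probability at least $c$ of reaching $|r|\ge4$. So this happens during the stage, except with probability $e^{-cH}$. The outward drift on $3\le|r|\le4$ is at least $H-4$. By Lemma 1(a), $|r|>3$ for the rest of the tick. Let $s'=s^{\operatorname{sign}r}$.

**Writing.** From stage 5 onward, the force on $A'$ is parallel to $c_{s'}$. Its orthogonal component is free, and stays below $R/10$ until this register is next erased. In stages 5 and 6, the component $\xi=\langle c_{s'},A'\rangle$ has inward drift at least $|\xi|$. It stays below $R/10$ in absolute value, and by Lemma 1(b) it enters $[-H/F,H/F]$ during stage 6.

From that moment until the end of the following tick, $\mathcal W_{s'}$ has total coefficient $1$. Consider the tracking error

$$\xi-RI_{-2,9}(\vartheta_{s'}).$$

Its quadratic variation rate is at most $2+C/K_2^2\le4$. The moving center contributes drift at most $CRF/R'=CF/K_2$, and weight decay contributes at most $2R$. When the error has magnitude in $[H/F,2H/F]$, its inward drift is therefore at least $F/2$. By Lemma 1(a), its magnitude stays below $2H/F$.

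In particular, $A'$ stores $s'$ before stage 8 begins. The gate $\psi_{s'}$ then equals $1$, as required when the write term gives way to the hold. The register continues to store $s'$ throughout the following tick. This completes the induction.

### A.7 Reading the Data

The bias of the coin may be as small as $1/n$. We therefore use an exact reflection argument.

**Lemma 4.** *Let $\bar q\ne0$ be the empirical average of the current query. Given the past at the start of a tick, the probability of completing stage 4 without failure and with $\bar q\,r<0$ is at most $1/(1+e^{|\bar q|})$.*

*Proof.* Assume $\bar q>0$; the other case is symmetric. From the start of stage 2, let $\tau$ be the first time at which $\vartheta_s$ leaves $(0.9,4)$ modulo $16$, or $\rho$ leaves the annulus, or $\|A-Rc_s\|\ge R/6$, or time reaches $t_*$. If stage 4 is completed without failure, it ends at $\tau$.

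Before $\tau$, the potential is an even function of $r$ minus $\bar q\chi(r)$. The definition of $\tau$ does not involve $r$.

Start the process at a point with $r=0$. Let $\mathbb P$ be its law up to $\tau$, and let $\mathbb P_0$ be the law with the term $\bar q\chi$ removed. Then $\mathbb P_0$ is invariant under $r\mapsto-r$. Since $\chi'W_2'=0$, the formulas of Girsanov and Itô give

$$\frac{d\mathbb P}{d\mathbb P_0}=\exp\Big(\frac{\bar q}2Y-\frac{\bar q^2}4\int_0^\tau\chi'^2dt\Big),\qquad Y=\chi(r_\tau)-\int_0^\tau(\chi''-r\chi')\,dt.$$

Reflection changes the sign of $Y$ and preserves $\int\chi'^2$.

Let $\mathcal E^\pm$ be the event that $\pm r_\tau\ge1$ and that $r$ has not returned to zero since $|r|$ first reached $1$. On $\mathcal E^+$, we have $r>-1$ throughout. For such $r$,

$$\chi''-r\chi'=e^{r^2/2}\frac d{dr}\sigma(2-|r|)\le0.$$

Thus $Y\ge\chi(1)\ge1$ on $\mathcal E^+$, and reflection gives $\mathbb P(\mathcal E^+)\ge e^{\bar q}\,\mathbb P(\mathcal E^-)$.

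For the actual process, let $\tau_0$ be the first zero of $r$ after stage 2 begins. Let $\tau_{j+1}$ be the first zero following the first visit to $|r|=1$ after $\tau_j$. Apply the last inequality at each $\tau_j<\tau$, using the strong Markov property, and sum over $j$:

$$\Pr(\tau_0<\tau,\ r_\tau\ge1)\ge e^{\bar q}\Pr(\tau_0<\tau,\ r_\tau\le-1).$$

These two events are disjoint, and the second contains the event in the lemma. ∎

*Completion of the proof of Theorem 1.* By Lemma 4, each reading is wrong with conditional probability at most $\frac12-\frac1{10n}$. By the Azuma–Hoeffding inequality, a majority of $n'$ readings is wrong with probability at most $e^{-n'/(50n^2)}\le J^{-5}$. The correct computation has at most $D\le J$ queries. Together with (5), this gives total error probability at most $J^{-4}+e^{-a}\le J^{-2}$.

Otherwise, Lemma 3 provides more than $Dn'+1$ ticks before $t_*$. At time $t_*$, the control weights sum to $1$ and are supported on states of the leaf $\Pi(S)$. Let the decoder return the node of a state with largest control weight. The only part of $U$ that then depends on $z$ is $\frac\beta2e_{\Pi(S)}(z)$.

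The original training time is $t_*/(\lambda\mu_1)\le(J/\delta)^C/\lambda$. The construction uses $k+2m+3$ cold parameters and one hot parameter. ∎

### A.8 Proofs of the Corollaries

*Corollary 2.* Order $\{0,1\}^p$ lexicographically. The $j$-th smallest example can be found by binary search with $p$ counting queries. Doing this for $j=1,\dots,n$ gives a binary tree of depth $np$ whose leaf determines $S$ up to order. Label each leaf with the output of the rule. ∎

*Corollary 1.* By Fano's inequality, recovering $p$ bits at time $t$ requires $p\le3\mathcal K_t+2$. This is always $O(\Gamma^2)$. If $\delta\le e^{-\beta}$ and $c\le1/2$, then $\delta^2\Gamma^2e^\beta\le1$, so $p=O(\beta)$. If $p=\Omega(\Gamma^2)$, the term $\beta\le\Gamma$ is negligible, and Theorem 2 forces $\lambda t=\Omega(\delta^{-2})$.

Conversely, apply Corollary 2 with $n=1$ and $p=\lfloor c'\Gamma^2\rfloor$ for a small absolute $c'$. If $\delta\ge e^{-c\beta}$, then $\log(J/\delta)\le3c\beta+O(1)$. So (2) holds when $c$ is small and $\beta$ is large. ∎

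*Corollary 3.* For losses in $[0,1]$, the expected gap is at most $\sqrt{I(S;w_t)/(2n)}$ [17]. Theorem 2 gives the upper bound.

For the lower bound, we run a standard overfitting procedure from adaptive data analysis [18]. Let $p=\min\{n,\lfloor c\Gamma^2\rfloor\}$, and let the examples be uniform on $\{\pm1\}^p$. With $p$ counting queries, compute the coordinate-wise majority $v$. Set

$$e_v(z)=\tfrac12\big(1-\sin(\langle v,z\rangle/\sqrt p)\big).$$

Its population mean is $1/2$. For the first training example, the products $v_iz_{1,i}$ are independent signs with mean

$$b=\frac1n\mathbb E\Big|\sum_jz_{j,1}\Big|\in\big[(3n)^{-1/2},\,n^{-1/2}\big].$$

With $\phi=p^{-1/2}$, we get

$$\mathbb E\sin(\phi\langle v,z_1\rangle)=\operatorname{Im}(\cos\phi+ib\sin\phi)^p.$$

This complex number has modulus at least $1/2$ and argument $p\arctan(b\tan\phi)\in[b\sqrt p,\pi/2]$. Its imaginary part is therefore at least $b\sqrt p/\pi$.

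Theorem 1 applies with $M=p+1$ and $D=p$. It gives an admissible loss whose gap is at least

$$\frac1{4\pi}\sqrt{\frac p{3n}}-\frac2{n^2}.$$

The hypotheses force $n$ to exceed a large absolute constant, so this is $\Omega(\min\{1,\Gamma/\sqrt n\})$. ∎
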